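# Near-Tight Lower Bounds for Frozen Automata Embeddings in Automata-Conditioned Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automata-conditioned reinforcement learning (RL) pretrains a task encoder without the environment and then freezes it. If the encoder separates distinct tasks, an unrestricted policy can act optimally from its output. We determine how far this guarantee extends to restricted policies. For every space of $N$ tasks and every frozen encoder, optimal linear policies need embedding dimension $\Omega(N/\log N)$, even in environments whose size is polynomial in that of one automaton. One-hot encoding is therefore optimal up to a logarithm. For arbitrary policy classes, sufficiently large $M$-state environments require VC dimension of order $\min\{N,M^3\}$, which is tight up to a factor linear in the automaton size. Ordered reach tasks need dimension $N^{1-\epsilon}$ for linear policies even in deterministic environments, where an encoder that knows the environment needs only $O(\log N)$.

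## 1. Introduction

A Deterministic Finite Automaton (DFA) describes a temporal task unambiguously and tracks progress toward it. Yalcinkaya et al. (2024) trained multi-task policies that receive such tasks as pretrained, frozen embeddings. The approach is attractive because one short vector per task can be reused in every environment.

Yalcinkaya et al. (2025) gave this approach a theoretical basis. Their Problem 1 asks for an encoder that preserves optimal behavior in every Markov Decision Process (MDP) under every labeling. Their solution is an encoder that identifies two DFAs only if they are bisimilar. This argument lets the policy be any function of the embedding, so even numbering the tasks $1,\dots,N$ would qualify. Their sample complexity bound is likewise polynomial in $N$, which is typically exponential in the number of DFA states.

A stronger guarantee would say that a good encoder makes the policy simple. Ideally, actions would be scored by inner products with a short embedding, as in the two-stream architecture of Schaul et al. (2015). In this work, we show that no frozen encoder has this guarantee, however it is built or trained. The reason is that a small environment can identify the task through its optimal values and then run an arbitrary small circuit on the result.

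**Contributions.** Section 3 shows how environments compute on tasks, and Theorem 1 bounds the capacity needed by an arbitrary policy class. In Section 4, Theorem 2 proves that linear policies need dimension $\Omega(N/\log N)$ for every DFA space. Section 5 gives deterministic examples in which a wrong first action makes the task impossible.

**Related Work.** Later guarantees for automata representations concern separation of tasks in multi-agent RL (Yalcinkaya et al., 2026) and exact tracking of progress (Balakrishnan et al., 2026). We know of no earlier lower bound on the dimension that frozen automata embeddings need for control. The closest bound in RL is $d\ge|S||A|$ for exact forward-backward representations of a single MDP (Zheng et al., 2026). Our bounds can be exponential in the size of the MDP. Feng and Zhong (2024) give conditional lower bounds for neural representations of policies and values in succinctly described MDPs.

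Limits of linear readouts are usually proved through sign-rank (Ben-David et al., 2002; Weller et al., 2025). On $N$ tasks, the spectral bound of Forster (2002) cannot exceed $\sqrt N$. Counting gives larger bounds for non-explicit classes (Alon et al., 2016), but does not realize them in small environments. We use Forster's normalization with higher moments.

Our constructions borrow several ideas. MDPs can evaluate circuits (Papadimitriou and Tsitsiklis, 1987). ReLU networks are differences of convex functions (Zhang et al., 2018). Evaluating a polynomial fingerprints a branching program (Blum et al., 1980). The network in Theorem 1 combines bit extraction (Bartlett et al., 2019; Vardi et al., 2022) with multilevel hashing (Müller et al., 2014).

## 2. Background

**Notation.** We write $x^+=\max\{x,0\}$, $\mathbb I\{\cdot\}$ for an indicator, and $\Delta(A)$ for the distributions on $A$. The alphabet $\Sigma$ has $k\ge2$ symbols, and $\varepsilon$ is the empty word.

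### 2.1 Deterministic Finite Automata

We use the task model of Yalcinkaya et al. (2025). A DFA has accepting, rejecting and non-final states, and the first two kinds are sinks. Its *verdict* $v_{\mathcal A}(w)$ on a word $w$ is $1$, $-1$ or $0$ accordingly. Two DFAs are bisimilar exactly when all their verdicts agree, and we identify each DFA with its minimal form. Reading a symbol $c$ turns $\mathcal A$ into $\mathcal A/c$. The one-state accepting and rejecting DFAs are $\mathcal A_\top$ and $\mathcal A_\bot$.

**Definition 1 (DFA Space).** A *DFA space* $D$ is a set of DFAs with at most $n$ states that contains $\mathcal A_\top,\mathcal A_\bot$ and is closed under reading symbols. A task $\mathcal A\in D$ is *live* if $v_{\mathcal A}(\varepsilon)=0$ and $v_{\mathcal A}\not\equiv0$. We write $D^\circ$ for the live tasks and $N=|D^\circ|$, and assume $N\ge2$.

At most three tasks are not live, and $\log N=O(kn\log n)$. A live task has a nonzero verdict on some word of length at most $n$. Distinct tasks disagree on some word of length at most $2n$ (Moore, 1956).

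### 2.2 Markov Decision Processes

**Definition 2 (Environment).** An *environment* is a finite MDP with states $S$, actions $A$, transition probabilities $P$, initial state $s_0$ and discount $\gamma\in(0,1)$, together with a labeling $L:S\to\Sigma\cup\{\square\}$. Entering a *blank* state, one labeled $\square$, leaves the task unchanged: $\mathcal A/\square=\mathcal A$.

Blank states model places where no event occurs. Equivalently, $\square$ is an additional symbol on which every DFA has a self-loop.

An episode ends with reward $1$ on acceptance and $-1$ on rejection. Thus, for $\mathcal A\ne\mathcal A_\top,\mathcal A_\bot$, the optimal values satisfy

$$
Q^*(s,\mathcal A,a)=\sum_{s'}P(s,a,s')W_{s'}(\mathcal A),\qquad
W_s(\mathcal A)=\begin{cases}1&\text{if }\mathcal A/L(s)=\mathcal A_\top,\\-1&\text{if }\mathcal A/L(s)=\mathcal A_\bot,\\ \gamma\max_aQ^*(s,\mathcal A/L(s),a)&\text{otherwise.}\end{cases}
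$$

Here $W_s(\mathcal A)$ is the value of entering $s$ with task $\mathcal A$.

**Assumption 1.** In Sections 3 and 4, $\gamma$ is rational with denominator $g$. "Polynomial" means bounded by a fixed polynomial in $n$, $k$ and $\log g$.

## 3. Policies over Frozen Automata Embeddings

Fix an encoder $\phi:D\to\mathbb R^d$. At each state, a policy applies a *head* $\pi:\mathbb R^d\to\Delta(A)$ to the embedding. The head may depend arbitrarily on the state and the environment. The encoder may not.

**Definition 3 (Serving an Environment).** An encoder $\phi$ and a class of heads $\mathcal H$ *serve* an environment if some $\pi\in\mathcal H$ has the following property. For every live $\mathcal A$, the distribution $\pi(\phi(\mathcal A))$ gives probability more than $1/2$ to the optimal actions at $(s_0,\mathcal A)$.

This condition concerns only the first step. It is necessary for optimality under any task distribution with full support.

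**Problem 1.** Given a DFA space, how small can $d$ and $\mathcal H$ be if $(\phi,\mathcal H)$ serves every environment of a given size?

### 3.1 Environments That Compute on Tasks

Let $X\subseteq D^\circ$. An environment with actions $\pm1$ *forces* a map $\sigma:X\to\{\pm1\}$ if $\sigma(\mathcal A)$ is the unique optimal action at $(s_0,\mathcal A)$ for every $\mathcal A\in X$.

By a *network* we mean a sequence of ReLU or threshold units, each applied to an affine function of the inputs and earlier units. Its output is an affine function of the inputs and all units.

**Lemma 1.** *Every DFA space has an injective map $\operatorname{code}:D^\circ\to\{0,1\}^\beta$, with $\beta=O(n\log(gkN))$, such that the following holds. If a network $f$ with $U$ units is nonzero on $\operatorname{code}(X)$, then a two-action environment with at most $4n(k+1)+2\beta+2U+3$ states forces $\mathcal A\mapsto\operatorname{sign}f(\operatorname{code}(\mathcal A))$ on $X$.*

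All proofs appear in Appendix B. The environment never observes the task. However, the expected return along a random word fingerprints the task, and each maximization in the Bellman equation applies a ReLU to such returns.

### 3.2 The Capacity of Arbitrary Heads

For two actions, the VC dimension of $\mathcal H$ is that of the sets $\{z:\pi(z)(+1)>1/2\}$, $\pi\in\mathcal H$.

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ and a polynomial $M_0$ such that, for every DFA space and every $M\ge M_0$:*

1. *If $(\phi,\mathcal H)$ serves all two-action environments with at most $M$ states, then $\operatorname{VCdim}(\mathcal H)\ge\min\{N,c_1M^3\}$.*
2. *For every injective $\phi$, some class with VC dimension at most $\min\{N,c_2nM^3\}$ contains an optimal head for every state of every such environment.*

A ReLU architecture with $w$ weights and $\ell$ layers has VC dimension $O(w\ell\log w)$ (Bartlett et al., 2019). It therefore needs $w\ell\log w=\Omega(\min\{N,M^3\})$, whichever encoder precedes it. Environments with $O(N^{1/3})+M_0$ states already demand the capacity of a lookup table.

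## 4. The Dimension of Provably Correct Automata Embeddings

In environments of polynomial size, the capacity in Theorem 1 is polynomial. This leaves room for short embeddings with linear heads, which we now rule out.

**Definition 4 (Linear Head).** A head $\pi$ is *linear* if there are vectors $\psi_a\in\mathbb R^d$ such that $\pi(z)(a)>\pi(z)(a')$ implies $\langle\psi_a,z\rangle>\langle\psi_{a'},z\rangle$.

This covers softmax at any temperature and greedy selection with uniform tie-breaking. Biases cost one additional coordinate. We place no bound on norms or precision.

**Lemma 2.** *Let $q\ge2$ and $K\ge1$. Let $\sigma\in\{\pm1\}^N$ be random, with $\mathbb E|\langle\alpha,\sigma\rangle|^q\le K^{q/2}\|\alpha\|_2^q$ for all $\alpha\in\mathbb R^N$. Let $z_1,\dots,z_N\in\mathbb R^d$. If every outcome $\sigma$ admits a vector $\psi$ with $\sigma_i\langle\psi,z_i\rangle>0$ for all $i$, then*
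$$d\ge(N/K)^{q/(q+2)}.$$

The case $q=2$ is Forster's bound. Lemma 1 lets small environments force sign patterns with $q$ of order $\log N$, which gives our main result.

**Theorem 2.** *There is a polynomial $M_1$ such that, for every DFA space and every encoder $\phi:D\to\mathbb R^d$:*

1. *With linear heads, $\phi$ serves all environments if and only if the embeddings of the $N$ live tasks are linearly independent.*
2. *If $\phi$ with linear heads serves all two-action environments with at most $M_1$ states, then*
$$d\ge\frac{N}{e(2\ln N+1)}.$$

No structure in the task space, such as a small diameter in the bisimulation metric, weakens this bound. In particular, treating the embedding as linear features cannot replace $N$ by anything smaller than order $N/\log N$ while preserving optimality.

Any fixed feature map can be absorbed into $\phi$, so the theorem also covers frozen hidden layers and polynomial scores.

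**Corollary 1.** *If the scores in Definition 4 are polynomials of degree at most $r$, then $\binom{d+r}{r}\ge N/(e(2\ln N+1))$ is necessary to serve the environments of Theorem 2(2). If $\binom{d+r}{r}\ge N$, some encoder serves all environments.*

A statement about every DFA space needs blank states. Without them, the $2^k$ tasks decided by their first symbol have values that are linear in their $k$ verdicts.

## 5. Deterministic Examples

The environments of Lemma 1 use precise probabilities, and the loss from a wrong action can be tiny. For two natural spaces, nearly the same bound holds with deterministic dynamics, no blank states and any $\gamma\in(0,1)$.

An environment *defeats* $\phi$ if every policy with a linear head at $s_0$ completes some task with probability at most $1/2$, although an optimal policy completes that task with certainty. The *ordered reach task* of a word $x_1\cdots x_j$ asks the agent to see $x_1$, then $x_2$, and so on, ignoring other symbols. These tasks for $0\le j<n$, together with $\mathcal A_\bot$, form a DFA space.

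**Theorem 3.** *For all sufficiently large $n$:*

1. *Fix $k$ and $\epsilon\in(0,1)$. Every encoder of the ordered reach tasks with $d<N^{1-\epsilon}$ is defeated by an environment with $O_{k,\epsilon}(n)$ states.*
2. *Every encoder of all DFAs with at most $n$ states with $d<N^{1-c_3\ln\ln n/\ln n}$ is defeated by an environment with $O(kn^2)$ states. Here $c_3$ is an absolute constant.*

*These environments are deterministic, have $k$ actions and have no blank states.*

The environment is a sequence of rooms with one switch. The first action sets the switch, some routes toggle it, and the exit opens only if it ends up on. The task dictates the route, so the first action must anticipate a parity.

An encoder that knows the environment can use $\phi(\mathcal A)=Q^*(\cdot,\mathcal A,\cdot)$, which has dimension $|S||A|$. For ordered reach tasks, freezing the encoder in advance thus raises the dimension needed by linear policies from $O(\log N)$ to at least $N^{1-\epsilon}$.

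## 6. Conclusion

For linear policies, no frozen automata embedding improves on one-hot encoding by more than a logarithmic factor, even in environments of polynomial size. Compact embeddings must therefore rely on a nonlinear head trained for the environment, and Theorem 1 bounds the capacity that such a head needs. Our results concern representation and the worst task. They do not bound sample complexity or exclude good average performance. The factor $n$ in Theorem 1 and the logarithm in Theorem 2 remain open.

## References

- N. Alon, S. Moran, A. Yehudayoff. Sign rank versus VC dimension. *COLT*, 2016.
- A. Balakrishnan, D. Trivedi, S. Chaudhuri. Tensorized automata: Algebraically informed representation learning for sequential decision making. arXiv:2611.21514, 2026.
- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
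- S. Ben-David, N. Eiron, H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *JMLR*, 2002.
- M. Blum, A. Chandra, M. Wegman. Equivalence of free Boolean graphs can be decided probabilistically in polynomial time. *Inf. Process. Lett.*, 1980.
- G. Feng, H. Zhong. Rethinking model-based, policy-based, and value-based reinforcement learning via the lens of representation complexity. arXiv:2312.17248, 2024.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- E. F. Moore. Gedanken-experiments on sequential machines. *Automata Studies*, 1956.
- I. Müller, P. Sanders, R. Schulze, W. Zhou. Retrieval and perfect hashing using fingerprinting. *SEA*, 2014.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
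- C. Papadimitriou, J. Tsitsiklis. The complexity of Markov decision processes. *Math. Oper. Res.*, 1987.
- T. Schaul, D. Horgan, K. Gregor, D. Silver. Universal value function approximators. *ICML*, 2015.
- G. Vardi, G. Yehudai, O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022.
- O. Weller, M. Boratko, I. Naim, J. Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.
- B. Yalcinkaya, N. Lauffer, M. Vazquez-Chanlatte, S. A. Seshia. Compositional automata embeddings for goal-conditioned reinforcement learning. *NeurIPS*, 2024.
- B. Yalcinkaya, N. Lauffer, M. Vazquez-Chanlatte, S. A. Seshia. Provably correct automata embeddings for optimal automata-conditioned reinforcement learning. arXiv:2503.05042, 2025.
- B. Yalcinkaya, M. Vazquez-Chanlatte, A. Shah, H. Krasowski, S. A. Seshia. Automata-conditioned cooperative multi-agent reinforcement learning. *ICML*, 2026.
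- L. Zhang, G. Naitzat, L.-H. Lim. Tropical geometry of deep neural networks. *ICML*, 2018.
- C. Zheng, R. K. Jayanth, B. Eysenbach. Can we really learn one representation to optimize all rewards? arXiv:2602.11399, 2026.

## Appendix A. Standard Results

**Fact 1 (Forster, 2002).** Let $z_1,\dots,z_N\in\mathbb R^d$ be distinct, with $N\ge d$ and every $d$ of them linearly independent. For some invertible matrix $T$, the unit vectors $\hat z_i=Tz_i/\|Tz_i\|_2$ satisfy $\sum_i\hat z_i\hat z_i^\top=(N/d)I$.

**Fact 2 (Bonami's inequality; O'Donnell, 2014, Chapter 9).** If $f$ is a multilinear polynomial of degree at most $m$ in independent uniform signs and $q\ge2$, then $\mathbb E|f|^q\le(q-1)^{mq/2}(\mathbb Ef^2)^{q/2}$.

**Fact 3 (Warren's bound; Goldberg and Jerrum, 1995).** A list of $t\ge\nu$ real polynomials of degree at most $r$ in $\nu$ variables has at most $(8ert/\nu)^\nu$ sign vectors in $\{-1,0,1\}^t$.

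We also use the following estimate. For $R\ge1$ and $q\ge\max\{2,2\ln R\}$, we have $R^{2/(q+2)}\le e$, and hence
$$\Big(\frac R{q-1}\Big)^{q/(q+2)}\ge\frac R{e(q-1)}.\tag{1}$$

## Appendix B. Proofs of Theorems and Lemmas

### Proof of Lemma 1

Start with a blank absorbing sink, whose value is $0$. We add states whose transitions lead only to existing states, so earlier values never change. Let $\mathcal V\subseteq\mathbb R^{D^\circ}$ be the span of the functions $W_s$ over the states added so far.

*Step 1: one state applies one ReLU.* Let $F=\sum_s\alpha_sW_s\in\mathcal V$ and $\eta=1/(1+\sum_s|\alpha_s|)$. Add a blank state $t$. Action $+1$ moves to $s$ with probability $\eta\alpha_s^+$, and action $-1$ moves to $s$ with probability $\eta(-\alpha_s)^+$. All remaining probability goes to the sink. Writing $Q_\pm=Q^*(t,\cdot,\pm1)$, we obtain
$$Q_+-Q_-=\eta F,\qquad W_t=\gamma\max\{Q_+,Q_-\}=\gamma(Q_-+\eta F^+).\tag{2}$$
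Since $Q_-\in\mathcal V$, the enlarged span contains $F^+$.

*Step 2: fingerprints.* Let $\Gamma=\Sigma\cup\{\square\}$. For $w\in\Gamma^{2n}$, let $u_{\mathcal A}(w)$ be $\gamma^{t-1}$ if $\mathcal A$ first accepts at position $t$, $-\gamma^{t-1}$ if it first rejects there, and $0$ if it does neither. In variables $p=(p_{t,c})$, define
$$F_{\mathcal A}(p)=\sum_{w\in\Gamma^{2n}}u_{\mathcal A}(w)\prod_{t=1}^{2n}p_{t,w_t}.$$
Padding with blanks shows that the signs of the coefficients record all verdicts on words of length at most $2n$. Thus $F_{\mathcal A}\neq0$ for live $\mathcal A$, and the polynomials of distinct live tasks are not positive multiples of each other.

Given positive numbers $p_{t,c}$, add $2n(k+1)$ states $(t,c)$ with label $c$. From layer $t<2n$, both actions move to $(t+1,c')$ with probability proportional to $p_{t+1,c'}$. The last layer moves to the sink. Then
$$\sum_cp_{1,c}W_{(1,c)}(\mathcal A)=F_{\mathcal A}(p)\Big/\prod_{t\ge2}\sum_cp_{t,c},$$
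so $\mathcal A\mapsto F_{\mathcal A}(p)$ belongs to $\mathcal V$.

We do this for two points $p,p'$. To choose them, consider the following polynomials in $(p,p')$:

- $F_{\mathcal A}(p)F_{\mathcal A}(p')$, for each live $\mathcal A$;
- $F_{\mathcal A}(p')F_{\mathcal B}(p)\pm F_{\mathcal B}(p')F_{\mathcal A}(p)$, for each unordered pair of live tasks with $F_{\mathcal A},F_{\mathcal B}$ linearly independent.

All are nonzero. For the second kind, fix $p$ with $F_{\mathcal A}(p)\ne0$ and use independence. There are at most $N^2$ of them, each of degree at most one in each variable. Their product is therefore nonzero at some $(p,p')$ with coordinates in $\{1,\dots,N^2+1\}$. Fix such a point and put
$$G(\mathcal A)=g^{2n}F_{\mathcal A}(p),\qquad G'(\mathcal A)=g^{2n}F_{\mathcal A}(p').$$
Both functions lie in $\mathcal V$. Their values are nonzero integers of magnitude at most $B=(g(k+1)(N^2+1))^{2n}$.

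The ratio $G'/|G|$ is injective on $D^\circ$. For independent pairs, this follows from the choice of $(p,p')$. For any other pair, one polynomial is a negative multiple of the other, so the two ratios are nonzero with opposite signs. Distinct ratios differ by at least $B^{-2}$. Hence
$$\zeta=\frac12+\frac{G'}{4B|G|}$$
takes values in $[1/4,3/4]$ that are at least $1/(4B^3)$ apart. Let $\operatorname{code}(\mathcal A)$ consist of the first $\beta=\lceil\log_2(4B^3)\rceil$ binary digits of $\zeta(\mathcal A)$. This code is injective.

*Step 3: running the network.* Add one state so that $|G|=2G^+-G\in\mathcal V$. Call a function $h:D^\circ\to\mathbb R$ *available* if $|G|h\in\mathcal V$. The available functions form a vector space containing $1$ and $\zeta$.

If $h$ is available, one new state makes $h^+$ available, because $(|G|h)^+=|G|h^+$. Since $D^\circ$ is finite, for large $\kappa$ we have
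$$\mathbb I\{h>0\}=(\kappa h)^+-(\kappa h-1)^+.$$
Also $\mathbb I\{h\ge0\}=1-\mathbb I\{-h>0\}$. Thus a threshold unit costs two states. The digits
$$b_i=\mathbb I\Big\{\zeta-\sum_{j<i}b_j2^{-j}\ge2^{-i}\Big\}$$
cost $2\beta$ states, and at most $2U$ more make $f\circ\operatorname{code}$ available.

Finally, apply Step 1 to $|G|\cdot(f\circ\operatorname{code})$ and make the new state initial. By (2), it forces the required signs. Adding up the states gives the stated bound. ∎

### Proof of Theorem 1

*Part 1.* We first show that any signs $\sigma$ on a nonempty set $X\subseteq\{0,1\}^\beta$ are the signs of a network with $O(|X|^{1/3}+\beta\log^2(2|X|))$ units.

Let $R=2^r$, and consider a binary table $T$ indexed by $3r$ bits, read as $(i,j,l)\in\{1,\dots,R\}^3$. With $3R$ threshold units, compute the indicator vectors $e,e',e''$ of $i,j,l$. Put $\theta_{ij}=\sum_lT(i,j,l)2^{-l}\in[0,1)$. Then $R$ ReLUs compute
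$$\theta_{ij}=\sum_{j'}\Big(\sum_{i'}\theta_{i'j'}e_{i'}+e'_{j'}-1\Big)^+.$$
Another $R$ thresholds extract its digits $b_1,\dots,b_R$, and $T(i,j,l)=\sum_{l'}(b_{l'}+e''_{l'}-1)^+$. A lookup thus costs $6R$ units. A table with entries in $\{-1,0,1\}$ costs twice as much.

Set $X_1=X$. While $X_t\ne\emptyset$, take the least $r$ with $8^r\ge2|X_t|$. Under a uniformly random $\mathbb F_2$-linear map to $3r$ bits, each point of $X_t$ collides with another with probability less than $1/2$. Fix a map $h_t$ for which the set $X_{t+1}$ of colliding points has size less than $|X_t|/2$. Store $\sigma(x)$ in $T_t(h_t(x))$ for each $x\in X_t\setminus X_{t+1}$, and store $0$ in all other cells.

For $x\in X$, the first nonzero term of the finite sum $\sum_t2^{-t}T_t(h_t(x))$ has sign $\sigma(x)$, and it outweighs all later terms. The lookups cost $O(\sum_t|X_t|^{1/3})=O(|X|^{1/3})$ units. The hash maps consist of $O(\log^2(2|X|))$ parities, each costing $O(\beta)$ units. This proves the claim.

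By Lemma 1, every sign pattern on any $X\subseteq D^\circ$ is forced by an environment with at most
$$C\big(|X|^{1/3}+nk+\beta\log^2(2N)\big)$$
states, for an absolute constant $C\ge1$. Take $M_0=2C(nk+\beta\log^2(2N))$ and $|X|=\min\{N,\lfloor(M/2C)^3\rfloor\}$. All these environments have at most $M$ states. Serving them requires $\phi$ to be injective on $X$ and $\mathcal H$ to shatter $\phi(X)$.

*Part 2.* For each environment and state $s$, take the head that chooses $+1$ exactly at the points $\phi(\mathcal A)$ for which $\mathcal A$ is live and $+1$ is optimal at $(s,\mathcal A)$. This class has VC dimension at most $N$.

Pad each environment to $M$ states, and fix $s$ and $L$. There are at most $M(k+1)^M$ choices. For a given task, the product MDP has at most $nM$ nonterminal states and at most $2^{nM}$ deterministic stationary policies. By Cramer's rule, each policy's value is a ratio of polynomials of degree at most $nM$ in the $2M^2$ transition probabilities. The denominator is $\det(I-\gamma P_\pi)>0$, where $P_\pi$ is the policy's transition matrix on nonterminal states.

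Action $+1$ is optimal exactly when some policy starting with it has the largest value. This is determined by the signs of $4^{nM}$ polynomials of degree at most $2nM$. If $v\geq1$ tasks are shattered, Fact 3 gives
$$2^v\le M(k+1)^M\big(8env\,4^{nM}\big)^{2M^2}.$$
Since $M\ge k$, it follows that $v\le O(nM^3)+2M^2\log_2v$, and hence $v=O(nM^3)$. ∎

### Proof of Lemma 2

We may assume $d<N$. Choose one $\psi$ for each outcome. The resulting finitely many strict inequalities survive a small perturbation of the $z_i$, so we may assume that Fact 1 applies. Invertible linear maps and positive rescalings preserve the hypothesis. We may therefore take the $z_i$ to be unit vectors with $\sum_iz_iz_i^\top=(N/d)I$.

Put $\rho=d/N$ and $\Pi_{ij}=\rho\langle z_i,z_j\rangle$. Then $\Pi$ is the orthogonal projection onto $V=\{(\langle\psi,z_i\rangle)_i:\psi\in\mathbb R^d\}$. Its entries have magnitude at most $\rho$, and each row has squared norm $\Pi_{ii}=\rho$.

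For an outcome $\sigma$, choose $x\in V$ with signs $\sigma$ and $\|x\|_1=1$. Since $x=\Pi x$, we have $\|x\|_\infty\le\rho$. Moreover,
$$1=\langle x,\sigma\rangle=\langle x,\Pi\sigma\rangle\le\sum_i|x_i|\,|(\Pi\sigma)_i|.$$
Jensen's inequality with weights $|x_i|$ gives
$$1\le\sum_i|x_i|\,|(\Pi\sigma)_i|^q\le\rho\sum_i|(\Pi\sigma)_i|^q.$$
Taking expectations and applying the moment assumption to each row yields
$$1\le\rho N(K\rho)^{q/2}=d\,(Kd/N)^{q/2}.$$
This rearranges to the claim. ∎

### Proof of Theorem 2

If a linear head serves an environment that forces $\sigma$ on $D^\circ$, then $\psi=\psi_{+1}-\psi_{-1}$ satisfies
$$\sigma(\mathcal A)\langle\psi,\phi(\mathcal A)\rangle>0\quad\text{for all }\mathcal A\in D^\circ.\tag{3}$$

*Part 1.* If the embeddings are independent, then at each state $s$ we can solve $\langle\psi_a,\phi(\mathcal A)\rangle=Q^*(s,\mathcal A,a)$ for all live $\mathcal A$. The greedy head is then optimal.

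Conversely, suppose $\sum_{\mathcal A}\alpha_{\mathcal A}\phi(\mathcal A)=0$ with $\alpha\ne0$. Choose $\sigma$ with $\sigma(\mathcal A)\alpha_{\mathcal A}\ge0$ for all live $\mathcal A$. By the proof of Theorem 1, some environment forces $\sigma$. If it were served, (3) would give $\sum_{\mathcal A}\alpha_{\mathcal A}\langle\psi,\phi(\mathcal A)\rangle>0$, a contradiction.

*Part 2.* Let $q=2\lceil\ln N\rceil$, and identify $\{0,1\}^\beta$ with $\mathbb F_{2^\beta}$ through a polynomial basis. Draw a uniformly random polynomial $h$ of degree less than $q$ over this field. Let $\sigma(\mathcal A)=\pm1$ according to the first bit of $h(\operatorname{code}(\mathcal A))$. The codes are distinct, so by interpolation these signs are uniform and $q$-wise independent.

Horner's rule evaluates $h$ with $O(q\beta^2)$ Boolean gates, and hence with $O(q\beta^2)$ threshold units. By Lemma 1, every outcome $\sigma$ is forced by an environment with at most $M_1=O(nk+q\beta^2)$ states. This is polynomial, and (3) holds for every outcome.

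Since $q$ is even, $\mathbb E|\langle\alpha,\sigma\rangle|^q$ is the same as for fully independent signs. Fact 2 therefore gives the hypothesis of Lemma 2 with $K=q-1$. Using (1),
$$d\ge\Big(\frac N{q-1}\Big)^{q/(q+2)}\ge\frac N{e(q-1)}\ge\frac N{e(2\ln N+1)}.\qquad∎$$

### Proof of Corollary 1

Let $\mu(z)$ list the $\binom{d+r}{r}$ monomials of degree at most $r$ in $z$. Polynomial scores on $\phi$ are linear scores on $\mu\circ\phi$, so Theorem 2(2) gives necessity.

No nonzero polynomial vanishes everywhere, so the vectors $\mu(z)$ span their ambient space. If its dimension is at least $N$, choose $N$ points with independent images as the embeddings, and apply Theorem 2(1). ∎

### Proof of Theorem 3

Fix distinct symbols $a,b$. Let $Y_1,\dots,Y_m$ be sets of $R\ge3$ nonempty words, where the words within each set have equal length. For $y\in Y=\prod_jY_j$, let $\bar y=y_1\cdots y_m$. Suppose the space contains tasks $\mathcal A_x$, $x\in Y$, with the following property.

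> (∗) Among the infinite words $a\bar yba^\omega$ and $a\bar ya^\omega$ for $y\in Y$, and the word $a^\omega$, only $a\bar xba^\omega$ has a prefix accepted by $\mathcal A_x$.

*The environments.* Choose functions $\xi_j:Y_j\to\{\pm1\}$. The actions are the symbols of $\Sigma$. The states are:

- the initial state and two entry states $\lambda=\pm1$, all labeled $a$;
- room states $(j,u,\lambda)$, where $u$ is a nonempty prefix of a word in $Y_j$ and $\lambda=\pm1$, labeled by the last symbol of $u$;
- an exit labeled $b$, which leads to an absorbing end state labeled $a$.

At $s_0$, actions $a$ and $b$ lead to entries $+1$ and $-1$. All other actions lead to the end state. From entry $\lambda$, the agent begins room $1$ with switch $\lambda$ and the empty prefix.

In room $j$, an action appends its symbol to the prefix if the result is still a prefix of a word in $Y_j$. Otherwise it appends a fixed symbol that is allowed. Once the prefix is a full word $u\in Y_j$, the next action begins room $j+1$ with switch $\lambda\xi_j(u)$. After room $m$, the agent moves to the exit if the resulting switch is $+1$, and to the end state otherwise.

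Every trajectory emits one of the words in (∗). Thus $\mathcal A_x$ is completed exactly when the agent spells $\bar x$ after choosing the entry
$$\sigma(x)=\prod_{j=1}^m\xi_j(x_j).$$
This is the only way to obtain a positive return, so an optimal policy does so.

*The dimension bound.* Suppose no choice of $\xi$ defeats $\phi$. For every $\xi$, some linear head then chooses the correct entry with probability more than $1/2$ for all $x$. This gives
$$\sigma(x)\langle\psi_a-\psi_b,\phi(\mathcal A_x)\rangle>0\quad\text{for all }x\in Y.$$
Draw all values $\xi_j(u)$ independently and uniformly. The sum $\sum_x\alpha_x\sigma(x)$ is a multilinear polynomial of degree $m$ in these values. Its monomials are distinct, so its second moment is $\|\alpha\|_2^2$. By Fact 2, Lemma 2 applies to these $R^m$ tasks with $K=(q-1)^m$. Taking $q=2\ln R$ and using (1),
$$d\ge\Big(\frac R{2e\ln R}\Big)^m.\tag{4}$$

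*Part 1.* Choose a constant $r$ such that $R=k^r\ge3$ and $2e\ln R\le R^{\epsilon/2}$. Let $m=\lfloor(n-3)/r\rfloor$ and $Y_j=\Sigma^r$. Let $\mathcal A_x$ be the ordered reach task of $a\bar xb$.

This word has length $rm+2<n$ and ends in $b$. No word in (∗) contains $b$ after position $rm+2$. Such a word therefore contains $a\bar xb$ as a subsequence only if it begins with $a\bar xb$, which proves (∗).

The environment has at most $4mR+5$ states. Since $N<k^n$, inequality (4) gives $d\ge k^{(1-\epsilon/2)(n-3-r)}\ge N^{1-\epsilon}$ for large $n$.

*Part 2.* Let $R=2^r$ lie in $(n/(2\ln n),\,n/\ln n]$, and put $\ell=n-2R-2$. Use one room for each pair $(i,c)$ with $1\le i\le\ell$ and $c\in\Sigma\setminus\{a\}$, so that $m=(k-1)\ell$. Let
$$Y_{(i,c)}=\{a^icv:v\in\{a,b\}^r\}.$$

Before minimization, $\mathcal A_x$ has a start state, states $t_0,\dots,t_\ell$, a state $p_v$ for each nonempty $v\in\{a,b\}^{\le r}$, and two final sinks. This makes $n$ states. Write $p_\varepsilon=t_0$. The transitions from non-final states are:

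- the start state goes to $t_0$ on $a$, and $t_i$ goes to $t_{i+1}$ on $a$ for $i<\ell$;
- $t_0$ accepts on $b$;
- for $i\ge1$ and $c\ne a$, $t_i$ goes on $c$ to $p_v$, where $x_{(i,c)}=a^icv$;
- $p_{cv}$ goes to $p_v$ on $c$;
- all other transitions reject.

Reading $y_{(i,c)}$ from $t_0$ returns to $t_0$ if $y_{(i,c)}=x_{(i,c)}$, and rejects otherwise. From $t_0$, the symbol $b$ accepts and $a^\omega$ rejects. Hence (∗) holds. Each room has fewer than $n$ nonempty prefixes, so the environment has at most $2kn^2+5$ states. By (4),
$$\ln d\ge(k-1)\,n\ln n\,\Big(1-O\Big(\frac{\ln\ln n}{\ln n}\Big)\Big).$$

Finally, every state of a minimal DFA is reachable, so a minimal DFA with $j$ states has $(j-1)!$ distinct labelings that fix its initial state. Therefore
$$N\le\sum_{j=1}^n\frac{3^jj^{kj}}{(j-1)!}\le n^2(3e)^nn^{(k-1)n}.$$
Comparing the last two bounds gives $d\ge N^{1-c_3\ln\ln n/\ln n}$ for an absolute constant $c_3$. ∎
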